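# From Margin To Hold-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the margin bound of Graepel, Herbrich and Williamson for the kernel perceptron. Each training example is kept with probability $p$ and otherwise held out as a test point. A run with $k$ updates survives this thinning with probability at least $p^k$, and the choice $p=k/m$ yields the bound with no counting of subsets. Like the original argument, ours uses a property of the update order, one that all the usual orders have. A second short proof gives the same bound for all update orders simultaneously.

## 1 Introduction

Graepel, Herbrich and Williamson [6, Theorem 4] showed that the perceptron generalises well whenever *some* classifier has a large margin on the training set. They pass from Novikoff's mistake bound [10] to sparsity, and from sparsity to generalisation by the compression argument of Littlestone and Warmuth [8]. Later work takes the same route (see [5, 9]). Hanneke and Kontorovich [7] removed a logarithmic factor using the stable compression bound of Bousquet et al. [2]. All these proofs rest on a union bound over a family of subsamples.

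In this paper we use *one random subsample* instead. The device is that of Clarkson and Shor [3], and it also underlies the exponential decay lemma of computational geometry (see [1]). The perceptron's indifference to the deletion of unused examples is known as well (see [4, 7]). Our contribution is to observe that these two facts give the theorem of [6] in a few lines, with its exact constants.

The algorithm in [6] does not specify which mistake to correct next, so the theorem has two readings. On the first, a rule such as cycling through the data is fixed. The proof in [6] tacitly relies on this reading, and this is the proof we simplify. On the second, the choices are arbitrary. The proof in [6] then does not apply, but we show that the theorem remains true.

Section 2 fixes the setting and Section 3 recalls Novikoff's argument. The new proof is in Section 4. Arbitrary orders are treated in Section 5, and Section 6 makes the comparison with earlier work. None of the proofs relies on a cited result.

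## 2 (Stable) Kernel Perceptrons

Let the training set $Z$ consist of $m$ examples $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$ drawn iid from $\mathbf P_Z$. Let $\phi:\mathcal X\to\mathcal K\subseteq\ell_2$ be a fixed feature map, e.g. that of a Mercer kernel, and put $\mathbf z_i=y_i\phi(x_i)$. A vector $\mathbf w\in\mathcal K$ makes a *mistake* on example $i$ if $\langle\mathbf w,\mathbf z_i\rangle\le0$. Its generalisation error is

$$\operatorname{err}(\mathbf w)=\mathbf P_{XY}\big[\,Y\langle\mathbf w,\phi(X)\rangle\le0\,\big].$$

Throughout, $0<\delta<1$ and all maps are assumed measurable.

**Definition 1 (Perceptron Learning).** Put $\mathbf w_0=\mathbf 0$. While $\mathbf w_t$ makes a mistake on some example, pick such an example $i$ and set $\mathbf w_{t+1}=\mathbf w_t+\mathbf z_i$. When no mistake is left, halt and output $\mathbf w_t$.¹

We shall also run the algorithm on subsamples, in which the examples retain their indices.

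**Definition 2 (Stable Rule, cf. [2, 7]).** A rule for picking mistakes is *stable* if a halting run is unchanged by deleting any examples that it never picks.

Cycling through the data is stable, and so is picking the first mistake or the worst mistake (ties broken by index). Indeed, each step takes the top-ranked mistake, and deleting other examples leaves it on top. Random orders are covered by conditioning on the random rankings.

## 3 A Reminder of Novikoff's Theorem

Write $R=\max_i\|\mathbf z_i\|$, and let $\gamma_Z(\mathbf w)=\min_i\langle\mathbf w,\mathbf z_i\rangle/\|\mathbf w\|$ be the *margin* of $\mathbf w\neq\mathbf 0$. We include the classical proof of the mistake bound for completeness.

**Theorem 1 (Mistake Bound [10]).** *If $\gamma=\gamma_Z(\mathbf w^*)>0$ for some $\mathbf w^*$, then every run of the perceptron on $Z$ halts after at most $(R/\gamma)^2$ updates.*

*Proof.* Take $\|\mathbf w^*\|=1$. An update raises $\langle\mathbf w_t,\mathbf w^*\rangle$ by at least $\gamma$ and changes $\|\mathbf w_t\|^2$ by $2\langle\mathbf w_t,\mathbf z_i\rangle+\|\mathbf z_i\|^2\le R^2$. Hence $t\gamma\le\langle\mathbf w_t,\mathbf w^*\rangle\le\|\mathbf w_t\|\le R\sqrt t$. $\square$

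## 4 Main Result

The argument consists of estimating one probability from both sides.

**Lemma 1 (Hold-Out Lemma).** *Fix a stable rule. Let $B=B(k,\varepsilon)$ be the event that the perceptron halts on $Z$ after at most $k$ updates with generalisation error at least $\varepsilon>0$. Then for every $p\in(0,1)$,*

$$\mathbf P[B]\le p^{-k}e^{-(1-p)m\varepsilon}. \tag{1}$$

*Proof.* Assume $\varepsilon\le1$, as otherwise $B$ is empty. Toss independent coins to keep each example with probability $p$, and hold out the rest. Let $A$ be the event that the perceptron, run on the kept examples, outputs a vector with error at least $\varepsilon$ that makes no mistake on the held-out examples.

Given the coins and the kept examples, that run is fixed and the $H$ held-out examples are fresh draws from $\mathbf P_Z$. Hence

$$\mathbf P[A]\le\mathbf E\big[(1-\varepsilon)^H\big]=\big(1-(1-p)\varepsilon\big)^m\le e^{-(1-p)m\varepsilon}.$$

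Given instead a training set $Z\in B$, all the examples picked by the run on $Z$ are kept with probability at least $p^k$. In that case the two runs have the same output by stability. This output makes no mistake on $Z$, so $A$ occurs. Hence $\mathbf P[A]\ge p^k\,\mathbf P[B]$. $\square$

For $1\le k<m$ put

$$\varepsilon_k=\frac1{m-k}\left(\ln\binom mk+\ln m+\ln\frac1\delta\right), \tag{2}$$

and put $\varepsilon_m=\infty$. We can now prove the theorem of [6].²

> **Theorem 2 (Margin Bound).** *Fix a measure $\mathbf P_Z$ and a stable rule. With probability at least $1-\delta$ over $Z$ the following holds. If some $\mathbf w^*$ has $\gamma_Z(\mathbf w^*)>0$ and*
>
> $$\kappa^*=\left\lceil\left(\frac R{\gamma_Z(\mathbf w^*)}\right)^2\right\rceil\le m,$$
>
> *then the perceptron outputs a vector $\mathbf w$ with $\operatorname{err}(\mathbf w)<\varepsilon_{\kappa^*}$.*

*Proof.* By Theorem 1, the claim can fail only if $B(k,\varepsilon_k)$ occurs for some $1\le k<m$. Lemma 1 with $p=k/m$ gives

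$$\mathbf P[B(k,\varepsilon_k)]\le\left(\frac mk\right)^ke^{-(m-k)\varepsilon_k}\le\binom mk e^{-(m-k)\varepsilon_k}=\frac\delta m,$$

because each factor of $\binom mk=\prod_{j=0}^{k-1}\frac{m-j}{k-j}$ is at least $m/k$. Now sum over $k$. $\square$

The denominator $m-k$ in (2) is thus the expected size of the hold-out set.

## 5 An Extension to Arbitrary Update Orders

The compression lemma in [6] counts one classifier for each set of picked examples, so it needs these examples to determine the output. Definition 1 alone does not ensure this. Take $\mathbf z_1=(6,0)$, $\mathbf z_2=(-1,1)$ and $\mathbf z_3=(-1,2)$. The picks $1,2,3,2$ halt at $(3,4)$, whereas the picks $1,3,3,2$ halt at $(3,5)$. A rule could decide between these runs by inspecting a fourth example that it never picks.

To cover such rules we apply the union bound of [8] to integer coefficient vectors rather than to subsets (order and repetition in compression schemes are also studied in [5]). There are more of these vectors, but the slack in $1-\varepsilon\le e^{-\varepsilon}$ pays for the excess.

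**Lemma 2 (Comparison Lemma).** *If $1\le k<m$ and $\varepsilon_k\le1$, then $\binom{m+k}k(1-\varepsilon_k)^{m-k}\le\delta/m$.*

*Proof.* Write $\varepsilon=\varepsilon_k$, $n=m-k$ and $s=\min(k,n)$. The case $\varepsilon=1$ is trivial, so let $\varepsilon<1$. For $a\ge b>0$, convexity of $1/x$ gives $\ln\frac ab\ge\frac{2(a-b)}{a+b}$. Thus

$$n\varepsilon\ge\ln\binom ms=\sum_{j=1}^s\ln\frac{m+1-j}j\ge\sum_{j=1}^s\frac{2(m+1-2j)}{m+1}=\frac{2kn}{m+1}.$$

So $\varepsilon\ge\frac{2k}{m+1}$, and the same inequality gives $\ln\frac1{1-\varepsilon}\ge\frac{2\varepsilon}{2-\varepsilon}\ge\frac{m+1}{n+1}\,\varepsilon$.

The $m+1$ numbers $\frac m\delta\ge1+\frac k1\ge\dots\ge1+\frac km$ have product $\frac m\delta\binom{m+k}k$. The first $n+1$ of them have product $\frac m\delta\binom mk=e^{n\varepsilon}$. Comparing geometric means,

$$\frac m\delta\binom{m+k}k\le e^{n\varepsilon(m+1)/(n+1)}\le(1-\varepsilon)^{-n}.\qquad\square$$

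**Theorem 3 (Margin Bound for All Runs).** *For any measure $\mathbf P_Z$, with probability at least $1-\delta$ over $Z$, the conclusion of Theorem 2 holds simultaneously for all runs allowed by Definition 1.*

*Proof.* By Theorem 1, every output has the form $\sum_ia_i\mathbf z_i$ with integers $a_i\ge0$ of sum at most $k=\kappa^*$. Only values of $k$ with $\varepsilon_k\le1$ can cause a failure. Fix such a $k$ and one of the $\binom{m+k}k$ possible coefficient vectors $\mathbf a$. At least $m-k$ examples have $a_i=0$, and they are independent of $\sum_ia_i\mathbf z_i$. Hence the probability that this sum has error at least $\varepsilon_k$ but makes no mistake on $Z$ is at most $(1-\varepsilon_k)^{m-k}$. Sum over $\mathbf a$ and $k$ and apply Lemma 2. $\square$

## 6 Impact on Existing Proofs and Bounds

Both our proof of Theorem 2 and the proof in [6] use Novikoff's theorem, a property of the update order and a sum over at most $m$ sizes. Stability is formally stronger than the property needed in [6], but Theorem 3 shows that no case is lost. Beyond these shared steps, [6] needs

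- a union bound over the $\binom md$ possible supports of size $d$,
- an intermediate generalisation bound $\varepsilon_d$ in terms of the attained sparsity $d$, and
- the inequality $\varepsilon_d\le\varepsilon_{\kappa^*}$ for $d\le\kappa^*$. This is left implicit in [6] and takes an argument, since $\binom md$ is not monotone in $d$.

Lemma 1 replaces all three. The original proof is already short, so the saving is in ingredients more than in lines. We do not claim this saving for Section 5, which needs no property of the order but pays with Lemma 2. We know of no earlier proof of the bound (2) for arbitrary orders.

For stable rules the hold-out argument also gives more. The proof of Theorem 2 shows that $\ln\binom mk$ in (2) may be lowered to $k\ln(m/k)$. Alternatively, take $p=\frac12$ and $\varepsilon=\frac2m\big(k\ln4+\ln\frac1\delta\big)$, so that the right-hand side of (1) equals $2^{-k}\delta$. Summing over $k\ge1$ shows that Theorem 2 also holds with the conclusion

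$$\operatorname{err}(\mathbf w)<\frac2m\left(\kappa^*\ln4+\ln\frac1\delta\right). \tag{3}$$

This has the optimal order obtained in [7, Theorem 24], whose bound is $\frac4m\big(6\kappa+\ln\frac e\delta\big)$ for a mistake bound $\kappa$. That proof cuts the sample into $2k$ blocks and takes a union bound over $\binom{2k}k$ choices of blocks. For the NIST values quoted in [6], namely $m=60\,000$, $\kappa^*=600$ and $\delta=0.05$, the bound (2) is about $5.7\%$ and (3) is about $2.8\%$. Neither (3) nor the bound of [7] implies (2) for all $\delta$, because both have a larger coefficient on $\ln\frac1\delta$.

## 7 Conclusion

A large achievable margin makes the perceptron ignore most of its training set, so a random part of that set can serve as a test sample. For stable rules this one observation yields both the margin bound of [6] and its logarithm-free refinement, which differ only in the probability of keeping an example. For arbitrary update orders the bound of [6] still holds with the same constants. It would be interesting to know whether that case, too, has a proof that avoids a numerical comparison such as Lemma 2.

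## Footnotes

¹ A learning rate $\eta>0$, as in [6], multiplies every iterate by $\eta$ and changes no sign. The dual form of the algorithm produces the same vectors $\mathbf w_t$.

² In [6] the vector $\mathbf w^*$ is written as $\sum_i\alpha_i^*\phi(x_i)$, and the positivity of its margin is carried over from the mistake bound. For $\kappa^*=m$ the bound is vacuous.
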